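\documentclass[11pt,a4paper]{scrartcl}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\N}{\mathbb{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\XSet}{\mathcal{X}}
\newcommand{\USet}{\mathcal{U}}
\newcommand{\ZSet}{\mathcal{Z}}
\newcommand{\ESet}{\mathcal{E}}
\newcommand{\OSet}{\mathcal{O}}
\newcommand{\PSet}{\mathcal{P}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\fb}{\boldsymbol{f}}
\newcommand{\Cb}{\boldsymbol{C}}
\newcommand{\Kb}{\boldsymbol{K}}
\newcommand{\Sb}{\boldsymbol{S}}
\newcommand{\Qb}{\boldsymbol{Q}}
\newcommand{\Pb}{\boldsymbol{P}}
\newcommand{\proj}{\mathrm{proj}}
\newcommand{\rank}{\mathrm{rank}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assum}{Assumption}
\newtheorem{rem}{Remark}

\begin{document}

\begin{center}
{\LARGE\textbf{\textsf{On ADMM-based MPC as a perturbed LQR}}}

\vspace{3mm}
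Claude. Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Schulze Darup and Book analyzed linear model predictive control (MPC) with a fixed number of ADMM iterations per time step. They showed that the loop is linear near the augmented origin, that a suitable penalty parameter makes it stable there, and that it then has a finitely determined invariant set.
We give a shorter proof of their results by measuring the iterates from the prediction of the linear quadratic regulator (LQR). The closed-loop matrix then splits into a fixed stable matrix and a small perturbation of low rank.
The splitting also sharpens their count of zero eigenvalues, extends their stability result to any number of iterations, and shows that one of their warm starts is stabilizing for every penalty parameter.

\section{Introduction}

Linear MPC requires the solution of a quadratic program at each sampling instant. The alternating direction method of multipliers (ADMM) suits this task because its iterations are cheap \cite{Boyd,Jerez}. When computing time is short, one may stop after a fixed number $M$ of iterations and carry the result over to the next instant, in the spirit of the real-time iterations in \cite{Diehl}. The solver then has a state of its own, and it must be analyzed together with the plant.

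For ADMM, such an analysis was given in \cite{SBG} for $M=1$ and by Schulze Darup and Book \cite{SB} for general $M$. Later studies cover regions with active constraints if $M$ is large enough; see \cite{Liao} for gradient methods and \cite{Srikanthan} for a different ADMM splitting. The main result of \cite{SB} is a description of the loop near the origin, spread over several propositions that we collect in Theorem~\ref{thm:main}. Its proof uses three separate arguments. Zero eigenvalues are counted with a block inversion formula, a basis completion, and a chain of rank inequalities. Stability follows from a limit of inverse KKT matrices as the penalty parameter $\rho$ tends to zero. The invariant set is handled with a congruence transformation and two theorems of Gilbert and Tan \cite{GT}.

In this paper, one observation serves all three purposes. As long as the projection is inactive and the multiplier vanishes, an ADMM iteration multiplies the deviation from the LQR prediction by a symmetric contraction $T$ of low rank. Hence, the part of the closed-loop matrix that carries its nonzero eigenvalues has the form
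\[
\text{(stable matrix)}+\text{(matrix)}\cdot T^M\cdot\text{(matrix)},
\]
where only $T^M$ depends on $\rho$ and $M$. The rank of $T$ gives the eigenvalue count, the norm of $T$ gives stability, and the invertibility of $I-T$ bounds the invariant set. Apart from elementary linear algebra, we rely only on the stability of the LQR.

The ingredients are known, and our contribution is their combination in the splitting~\eqref{eq:split}. The null-space formula for $T$ and the bounds $0\preceq T\prec I$ appear in \cite[Eq.~(3) and Lem.~3]{RD}; see also \cite[Lem.~2]{Jerez}. Describing predictions by their deviations from the LQR is the closed-loop paradigm of \cite{Rossiter}. Viewing inexact MPC as exact MPC with an error is central to \cite{Liao,Srikanthan}, and the LQR already enters \cite{SB} as the limit for $\rho\to0$. We prove what we use from these works.

Section~\ref{sec:background} recalls the control scheme and states the theorem. The key lemma is the subject of Section~\ref{sec:step}, and the theorem is deduced from it in Sections~\ref{sec:linear} and~\ref{sec:invariance}. Section~\ref{sec:shift}, which the proof does not need, treats a specific warm start. We conclude in Section~\ref{sec:conclusions}.

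\subsection*{Notation}

We let $0\in\N$ and write $(a,b)$ for stacked column vectors. The symbol $\|\cdot\|$ stands for the Euclidean norm and the induced matrix norm, and $\|a\|_W^2:=a^\top Wa$. Eigenvalues are counted with algebraic multiplicity. A matrix is Schur stable if its spectral radius $\varrho(\cdot)$ is less than $1$. Statement numbers in \cite{SB} refer to the arXiv version.

\section{Background on real-time ADMM and the main result}
\label{sec:background}

The plant is $x(k+1)=Ax(k)+Bu(k)$. Its constraint sets $\XSet\subset\R^n$ and $\USet\subset\R^m$ are compact boxes with the origin in their interiors, and the stage cost is $\ell(x,u):=\|x\|_Q^2+\|u\|_R^2$.

\begin{assum}
\label{ass}
$R\succ0$, $Q=L^\top L$, $(A,B)$ is stabilizable, and $(A,L)$ is detectable.
\end{assum}

Under this assumption, there is a unique $P\succeq0$ that solves the Riccati equation
\begin{equation}
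\label{eq:dare}
Q+A^\top PA-P=K^\top\bar RK,\qquad \bar R:=R+B^\top PB,\qquad K:=-\bar R^{-1}B^\top PA,
\end{equation}
and $S:=A+BK$ is Schur stable (see, e.g., \cite{LR}).

Fix a horizon $N\geq1$ and put $q:=N(n+m)$. We call
\[
z=\big(\hat u(0),\hat x(1),\dots,\hat u(N-1),\hat x(N)\big)\in\R^q
\]
a \emph{prediction from $x$} if $\hat x(k+1)-A\hat x(k)-B\hat u(k)=0$ for $0\leq k<N$, where $\hat x(0):=x$. Stacking these $Nn$ equations gives $Gz=Fx$, and $\ESet(x)$ denotes their solution set. The inputs are free and determine the states, so $\ESet(0)=\ker G$ has dimension $Nm$ and $G$ has full row rank. The MPC minimizes
\[
\tfrac12\|z\|_H^2+\|x\|_Q^2=\|\hat x(N)\|_P^2+\sum_{k=0}^{N-1}\ell(\hat x(k),\hat u(k))
\]
over $z\in\ESet(x)\cap\ZSet$, where $H:=2\,\mathrm{diag}(R,Q,\dots,R,Q,R,P)$ and $\ZSet:=(\USet\times\XSet)^N$.

For a penalty parameter $\rho>0$, define
\[
\begin{pmatrix}E_{11}&E_{12}\\E_{12}^\top&E_{22}\end{pmatrix}:=\begin{pmatrix}H+\rho I&G^\top\\G&0\end{pmatrix}^{-1}
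\qquad\text{and}\qquad T:=\rho E_{11}.
\]
The inverted matrix is the KKT matrix of the first ADMM subproblem. That is,
\begin{equation}
\label{eq:prox}
T\eta+E_{12}Fx=\arg\min_{y\in\ESet(x)}\ \tfrac12\|y\|_H^2+\tfrac{\rho}{2}\|y-\eta\|^2
\end{equation}
for all $x\in\R^n$ and $\eta\in\R^q$. Following \cite{SB}, we set
\begin{equation}
\label{eq:Kj}
\Kb^{(j)}:=\begin{pmatrix}\sum_{i=0}^{j-1}T^iE_{12}F&\quad T^j&\quad\rho^{-1}T^{j-1}(I-T)\end{pmatrix},\qquad j\geq1.
\end{equation}

The augmented state $\xb=(x,z,\mu)\in\R^{n+2q}$ consists of the plant state and the primal and dual warm starts. Beginning with $z^{(0)}:=z$ and $\mu^{(0)}:=\mu$, the controller computes
\begin{equation}
\label{eq:admm}
\zeta^{(j)}:=\Kb^{(1)}\big(x,z^{(j-1)},\mu^{(j-1)}\big),\qquad
z^{(j)}:=\proj_\ZSet\big(\zeta^{(j)}\big),\qquad
\mu^{(j)}:=\rho\big(\zeta^{(j)}-z^{(j)}\big)
\end{equation}
for $j=1,\dots,M$ (cf.\ \cite[Eq.~(26)]{SB}). It applies $u=C_uz^{(M)}$, where $C_u$ selects the first $m$ entries, and forms the next warm starts with matrices $D_z,D_\mu\in\R^{q\times q}$. The closed loop is therefore $\xb(k+1)=\fb(\xb(k))$ with
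\[
\fb(\xb):=\big(Ax+BC_uz^{(M)},\ D_zz^{(M)},\ D_\mu\mu^{(M)}\big).
\]
To describe it near the origin, define the matrices $\Sb_M$ and $\Cb_M$ by
\begin{align*}
\Sb_M\xb&:=\big(Ax+BC_u\Kb^{(M)}\xb,\ D_z\Kb^{(M)}\xb,\ 0\big),\\
\Cb_M\xb&:=\big(x,\ z,\ \Kb^{(1)}\xb,\dots,\Kb^{(M)}\xb\big),
\end{align*}
and the sets
\[
\OSet:=\{\xb\mid\Cb_M\xb\in\XSet\times\ZSet^{M+1}\}
\qquad\text{and}\qquad
\PSet_M^\ast:=\{\xb\mid\Sb_M^k\xb\in\OSet\ \text{for all}\ k\in\N\}.
\]

\begin{thm}
\label{thm:main}
Let Assumption~\ref{ass} hold, let $\rho>0$ and $M\geq1$, and let $D_z$ and $D_\mu$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item The iterates $z^{(j)},\mu^{(j)}$ and the map $\fb$ are continuous and piecewise affine in $\xb$.
\item If $\Kb^{(j)}\xb\in\ZSet$ for $j=1,\dots,M$, then $z^{(j)}=\Kb^{(j)}\xb$ and $\mu^{(j)}=0$ for these $j$, and $\fb(\xb)=\Sb_M\xb$.
\item At least $2Nn+Nm$ eigenvalues of $\Sb_M$ are zero.
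\item There are $\lambda,\varepsilon>0$, independent of $\rho$ and $M$, such that $\Sb_M$ is Schur stable whenever $(\rho/(\rho+\lambda))^M<\varepsilon$. In particular, every sufficiently small $\rho$ is stabilizing for all $M$.
\item The pair $(\Cb_M,\Sb_M)$ is observable and $\PSet_M^\ast$ is bounded. A closed-loop trajectory that enters $\PSet_M^\ast$ stays there, follows $\xb(k+1)=\Sb_M\xb(k)$, and satisfies the state and input constraints from then on.
\item Let $\Sb_M$ be Schur stable. Then $\PSet_M^\ast$ is determined by finitely many $k$ and is a polytope with the origin in its interior. If $\xb(k^\ast)\in\PSet_M^\ast$, then $\xb(k)\to0$ and
\[
\sum_{k=k^\ast}^\infty\ell(x(k),u(k))=\|\xb(k^\ast)\|_{\Pb}^2.
\]
Here, $\Pb$ is the unique solution of $\Pb=\Qb+\Sb_M^\top\Pb\Sb_M$, and $\Qb$ is the symmetric matrix with $\|\xb\|_{\Qb}^2=\ell(x,C_u\Kb^{(M)}\xb)$.
\end{enumerate}
\end{thm}

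The six parts contain Propositions 1, 3, 4, 6, 8, and 9 of \cite{SB}, in this order, along with the properties of $\PSet_M^\ast$ derived there. Two parts are stronger than the originals: \cite{SB} has $(2N-1)n+Nm$ in (iii), and it obtains (iv) as the existence of a stabilizing $\rho$ for $M=1$.

\section{The ADMM step around the LQR prediction}
\label{sec:step}

The \emph{deviations} of a prediction from $x$ are the vectors $c(k):=\hat u(k)-K\hat x(k)$ for $0\leq k<N$. Exactly one prediction from $x$ has no deviations, namely the LQR prediction
\[
D_0x:=\big(Kx,\ Sx,\ KSx,\ S^2x,\dots,KS^{N-1}x,\ S^Nx\big).
\]
Thus $C_uD_0=K$ and $\ESet(x)=D_0x+\ker G$. By linearity, the prediction $D_0x+d$ from $x$ has the same deviations as the prediction $d\in\ker G$ from $0$.

\begin{lem}
\label{lem:key}
There are an orthonormal basis $w_1,\dots,w_{Nm}$ of $\ker G$ and numbers $\lambda_i>0$, all independent of $\rho$, such that
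\begin{equation}
\label{eq:key}
T=\sum_{i=1}^{Nm}\frac{\rho}{\rho+\lambda_i}\,w_iw_i^\top
\qquad\text{and}\qquad E_{12}F=(I-T)D_0.
\end{equation}
In particular, $\rank(T)=Nm$ and $\|T\|=\theta:=\rho/(\rho+\lambda)<1$, where $\lambda:=\min_i\lambda_i$.
\end{lem}

\begin{proof}
Expanding with \eqref{eq:dare} gives $\ell(x,u)+\|Ax+Bu\|_P^2-\|x\|_P^2=\|u-Kx\|_{\bar R}^2$. Summing along a prediction $y\in\ESet(x)$ yields
\begin{equation}
\label{eq:squares}
\tfrac12\|y\|_H^2=x^\top(P-Q)x+\sum_{k=0}^{N-1}\|c(k)\|_{\bar R}^2.
\end{equation}
For $x=0$, this shows that the form $\|\cdot\|_H^2$ is positive definite on $\ker G$. Choose an orthonormal basis $(w_i)$ of $\ker G$ that diagonalizes it, with eigenvalues $\lambda_i>0$.

Now write $y=D_0x+d$ with $d=\sum_ia_iw_i$. Since $y$ and $d$ have the same deviations, \eqref{eq:squares} gives $\frac12\|y\|_H^2=x^\top(P-Q)x+\frac12\|d\|_H^2$. Up to terms independent of the $a_i$, the objective in \eqref{eq:prox} is therefore
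\[
\tfrac12\sum_i\Big(\lambda_ia_i^2+\rho\big(a_i-w_i^\top(\eta-D_0x)\big)^2\Big).
\]
Minimizing over each $a_i$ separately, we obtain
\[
T\eta+E_{12}Fx=D_0x+\sum_i\frac{\rho}{\rho+\lambda_i}\,w_iw_i^\top(\eta-D_0x).
\]
The two identities in \eqref{eq:key} are the cases $x=0$ and $\eta=0$.
\end{proof}

\begin{rem}
Lemma~\ref{lem:key} implies Lemmas 5 and 7 of \cite{SB}. The proof of the latter treats $\rho^{-1}H^2+H$ as positive definite, although Assumption~\ref{ass} allows a singular $H$. The argument above covers that case.
\end{rem}

\section{Linear dynamics and their eigenvalues}
\label{sec:linear}

Because $E_{12}F=(I-T)D_0$, the sum in \eqref{eq:Kj} telescopes to $(I-T^j)D_0$. Hence,
\begin{equation}
\label{eq:centered}
\Kb^{(j)}\xb=D_0x+T^j(z-D_0x)+\rho^{-1}T^{j-1}(I-T)\mu.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i) and (ii)]
The maps in (i) are finite compositions of linear maps and componentwise saturations, which proves (i).

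For (ii), suppose that $\zeta^{(j)}=\Kb^{(j)}\xb$, as is the case for $j=1$. This point lies in $\ZSet$, so \eqref{eq:admm} gives $z^{(j)}=\Kb^{(j)}\xb$ and $\mu^{(j)}=0$. If $j<M$, then \eqref{eq:centered} shows that $\zeta^{(j+1)}=D_0x+T(\Kb^{(j)}\xb-D_0x)=\Kb^{(j+1)}\xb$. The claim follows by induction.
\end{proof}

The last $q$ rows of $\Sb_M$ vanish, so its nonzero eigenvalues are those of its upper-left block $\underline{\Sb}_M$ of order $n+q$. We read off this block from \eqref{eq:centered} with $\mu=0$ and $C_uD_0=K$:
\begin{equation}
\label{eq:split}
\underline{\Sb}_M=
\begin{pmatrix}S&0\\D_zD_0&0\end{pmatrix}
+\begin{pmatrix}BC_u\\D_z\end{pmatrix}T^M\begin{pmatrix}-D_0&I\end{pmatrix}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii) and (iv)]
The two summands in \eqref{eq:split} have ranks at most $n$ and $Nm$. Thus, at most $n+Nm$ of the $n+2q$ eigenvalues of $\Sb_M$ are nonzero, which is (iii).

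The first summand is Schur stable because $S$ is. The only factor in \eqref{eq:split} that depends on $\rho$ or $M$ is $T^M$, and its norm is $\theta^M$. This proves (iv), since the Schur stable matrices form an open set: $X$ is Schur stable if and only if $\|X^k\|<1$ for some $k$.
\end{proof}

\section{Positive invariance and cost-to-go}
\label{sec:invariance}

It remains to examine $\PSet_M^\ast$. From Lemma~\ref{lem:key}, we now need only that $I-T$ is invertible.

\begin{proof}[Proof of Theorem~\ref{thm:main}(v)]
By \eqref{eq:Kj},
\[
\mu=\rho(I-T)^{-1}\big(\Kb^{(1)}\xb-E_{12}Fx-Tz\big),
\]
so $\xb$ is a linear function of $\Cb_M\xb$. Hence, $(\Cb_M,\Sb_M)$ is observable, and $\OSet$ and its subset $\PSet_M^\ast$ are bounded. By definition, $\Sb_M\PSet_M^\ast\subseteq\PSet_M^\ast$. On $\OSet$, we have $x\in\XSet$, and (ii) gives $\fb(\xb)=\Sb_M\xb$ and $u=C_u\Kb^{(M)}\xb\in\USet$.
\end{proof}

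The last part follows from two standard arguments, the first of which goes back to \cite{GT}.

\begin{proof}[Proof of Theorem~\ref{thm:main}(vi)]
The polyhedron $\OSet$ is a bounded neighborhood of the origin, and $\Sb_M^k\to0$. Hence, there is a $\bar k$ with $\Sb_M^k\OSet\subseteq\OSet$ for all $k>\bar k$. In the definition of $\PSet_M^\ast$, the conditions for $k>\bar k$ thus follow from the one for $k=0$. Each of the finitely many remaining conditions describes a polyhedral neighborhood of the origin.

By (v), $\xb(k^\ast+k)=\Sb_M^k\xb(k^\ast)\to0$, and the total cost is $\|\xb(k^\ast)\|_{\Pb}^2$ for the convergent series $\Pb:=\sum_{k\geq0}(\Sb_M^k)^\top\Qb\Sb_M^k$. This series solves the Lyapunov equation. The difference $\Delta$ of two solutions satisfies $\Delta=(\Sb_M^k)^\top\Delta\Sb_M^k\to0$, so the solution is unique.
\end{proof}

\section{A warm start that is always stabilizing}
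\label{sec:shift}

For a general $D_z$, some restriction on $\rho$ and $M$ is necessary, as a numerical example in \cite[Sect.~8]{SB} shows. The restriction disappears for the \emph{shift-LQR} update
\begin{equation}
\label{eq:shift}
D_zz:=\big(\hat u(1),\hat x(2),\dots,\hat u(N-1),\hat x(N),\ K\hat x(N),\ S\hat x(N)\big),
\end{equation}
whose stability was checked numerically in \cite{SB} for nine pairs $(\rho,M)$ and one plant. The mechanism is familiar from suboptimal and anytime MPC \cite{Scokaert,Feller}: the shift does not increase the excess cost, and the optimizer decreases it.

\begin{prop}
\label{prop:shift}
Let Assumption~\ref{ass} hold and let $D_z$ be as in \eqref{eq:shift}. Then
\[
\varrho(\Sb_M)\leq\max\{\varrho(S),\theta^M\}<1\qquad\text{for all $\rho>0$ and $M\geq1$.}
\]
\end{prop}

\begin{proof}
We have $D_zD_0=D_0S$. In the coordinates $x$ and $e:=z-D_0x$, the matrix \eqref{eq:split} therefore becomes
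\[
\begin{pmatrix}S&BC_uT^M\\0&JT^M\end{pmatrix}\qquad\text{with}\qquad J:=D_z-D_0BC_u,
\]
and it suffices to show $\varrho(JT^M)\leq\theta^M$.

Let $d\in\ker G$ have the deviations $c(0),\dots,c(N-1)$. Then $D_zd$ is a prediction from $BC_ud$ with the deviations $c(1),\dots,c(N-1),0$. Subtracting the LQR prediction from $BC_ud$ shows that $Jd$ lies in $\ker G$ and has these same deviations. Hence, $\|Jd\|_H\leq\|d\|_H$ by \eqref{eq:squares}. Moreover, $\|Td\|_H\leq\theta\|d\|_H$ by \eqref{eq:key}, since $\|d\|_H^2=\sum_i\lambda_i(w_i^\top d)^2$. So $JT^M$ maps $\R^q$ into $\ker G$, and its restriction to $\ker G$ has operator norm at most $\theta^M$ with respect to $\|\cdot\|_H$.
\end{proof}

\section{Conclusions and outlook}
\label{sec:conclusions}

Near the augmented origin, real-time ADMM is the LQR loop with a perturbation that enters through the single matrix $T^M$. Lemma~\ref{lem:key} and the splitting \eqref{eq:split} make this exact, and the results of \cite{SB} follow from them in a few lines each, under the original assumptions.

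Our stability statements, like those in \cite{SB}, concern the region where no projection is active. For the shift-LQR update, Proposition~\ref{prop:shift} and Theorem~\ref{thm:main}(vi) give local exponential stability for every choice of $\rho$ and $M$. A natural next question is how far the domain of attraction extends beyond $\PSet_M^\ast$ when $M$ is small.

\end{document}
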